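\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\QQ}{{\mathbb{Q}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\OK}{{\mathfrak{o}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Zero coefficients and the element-wise\\ backward stability of polynomial roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one short run of zero coefficients rules out element-wise backward stable roots in every precision. If a polynomial of degree $n$ with nonzero constant term has more than $4\log_5 n+O(\log\log n)$ consecutive zero coefficients, then any $n$ complex floating point numbers have an element-wise backward error of at least $1$. The term $4\log_5 n$ is optimal: if the zeros occur only among the first $4\log_5 n-O(\log\log n)$ coefficients, and complex perturbations are allowed, then the best backward error tends to $0$ as the precision grows. We also find the zero patterns for which every fixed complex polynomial has a best backward error of the order of the unit roundoff. They form four families.
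\end{abstract}

\section{Introduction}

We ask how well floating point numbers can represent, in the backward sense, the roots of a real or complex polynomial
$$ p(x):=x^n+a_1x^{n-1}+\dots+a_n,\qquad a_n\neq0. $$
Let $F_t$ be the set of complex numbers whose real and imaginary parts are binary floating point numbers with $t$ digits and unrestricted exponents, and let $u:=2^{-t}$. The {\bf best element-wise backward error} $\eta_t(p)$ is the infimum of all $\Delta$ for which some $\hat x_1,\dots,\hat x_n\in F_t$ satisfy
\begin{center}
$(x-\hat x_1)\cdots(x-\hat x_n)=x^n+\hat a_1x^{n-1}+\dots+\hat a_n,$\\ \medskip
$|a_k-\hat a_k|\le\Delta|a_k|,\quad k=1,\dots,n.$
\end{center}
The $\hat a_k$ may be complex even when $p$ is real. No algorithm with output in $F_t$ can do better than $\eta_t(p)$. The useless answer $\hat x_1=\dots=\hat x_n=0$ shows that $\eta_t(p)\le1$.

Mastronardi and Van Dooren \cite{MV} studied $n=2$. They gave a mixed stable algorithm, and they showed that a coefficient of size $\sqrt u$ can force a backward error of order $\sqrt u$. Weaker error measures for general $n$ were then developed in \cite{TV,TTV}. Two favourable facts remain true for quadratics. The counterexample of \cite{MV} depends on $u$, and each fixed quadratic is cured by extra precision. Moreover, a coefficient that is exactly zero is harmless \cite[\S2.1]{MV}. We determine how far these facts extend.

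\begin{enumerate}
\item If $p$ has $g$ consecutive zero coefficients, in any position, and $g>4\log_5n+6\log_5(g+1)+4$, then $\eta_t(p)=1$ for {\em every} $t$ (Theorem~\ref{long}).
\item If $g\ge2$, $n\ge g^{19}5^{g/4}$, and all zero coefficients of $p$ are among $a_1,\dots,a_g$, then $\eta_t(p)\to0$ as $t\to\infty$ (Theorem~\ref{short}).
\item The bound $\eta_t(p)=O(u)$, with a constant depending on $p$, holds for all complex $p$ with a given zero pattern in just four cases: no coefficient vanishes, only $a_1$ vanishes, $p$ is a full polynomial in $x^2$, or $p$ is a full polynomial in $x^4$ (Theorem~\ref{patterns}).
\end{enumerate}
By the first two results, the longest run of zeros that floating point roots can reproduce in degree $n$ has length
\begin{equation}\label{G} G(n)=4\log_5n+O(\log\log n). \end{equation}
The number $5$ has nothing to do with the radix. Floating point numbers lie in $\QQ(\ii)$, which embeds in the $5$-adic field $\QQ_5$, and this completion turns out to be the most restrictive one.

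The first result is an arithmetic analogue of de Gua's rule, by which a polynomial with nonzero real roots has no two consecutive zero coefficients. The closest earlier work that we know is of two kinds. Lenstra \cite{Lenstra} proved that a polynomial with $d$ terms has $O(d^2\log d)$ nonzero roots in a fixed local field of characteristic zero (see also \cite{AvK}). This gives $\eta_t(p)=1$ when $p$ has fewer than about $\sqrt{n/\log n}$ terms, whereas we need only $O(\log n)$ terms to be {\em missing}. Secondly, the particular run $a_1=\dots=a_g=0$ amounts to the vanishing of $g$ power sums. It is known from \cite{AK,LM}, and from Arkhipov's work on the Hilbert--Kamke problem \cite{Ark}, that congruences force exponentially many variables in systems of this type. A run in a general position is not such a system, and we treat it by counting the poles of a rational function. We have not found \eqref{G} in the literature.

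Section 2 treats long runs and Section 3 short ones. Section 4 compares the zero patterns. The estimates that we quote are stated in the appendix.

\section{Long runs of zeros}

\subsection{Notation}

Let $\ell$ be a prime and $K$ a finite extension of $\QQ_\ell$, with ring of integers $\OK$, uniformizer $\pi$ and valuation $v$, where $v(\pi)=1$. Put $e:=v(\ell)$, and let the residue field $\kappa$ have $q$ elements. The main case is $K=\QQ_5$, where $e=1$ and $q=5$.

The valuation of a polynomial is the least valuation of its coefficients. It extends to rational functions by Gauss's lemma, and it is unchanged by the substitutions $x\mapsto1/x$ and $x\mapsto x+z$ with $z\in\OK$. A rational function $\varphi$ with $v(\varphi)\ge0$ has a reduction $\bar\varphi\in\kappa(x)$.

\medskip
{\bf Expansions}\\
Fix $z\in\OK$ and put $y:=x-z$. The series $\sum_{j\in\ZZ}c_jy^j$ with $c_j\in\OK$ and $c_j\to0$ as $j\to-\infty$ form a $\pi$-adically complete ring, whose quotient by $\pi$ is the field $\kappa((y))$. Polynomials of valuation $0$ are therefore invertible in it. Hence every rational $\varphi$ with $v(\varphi)\ge0$ has an {\em expansion at $z$}, written $\sum\varphi_jy^j$. Expansions respect products, derivatives and reduction, and $v(\varphi)=\min_jv(\varphi_j)$.

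\medskip
{\bf Evenly spread points}\\
We use the standard nodes of $\ell$-adic interpolation \cite{Amice}. Choose representatives $\omega_0=0,\omega_1,\dots,\omega_{q-1}$ of $\kappa$. If $m=\sum d_jq^j$ in base $q$, put $\omega_m:=\sum\omega_{d_j}\pi^j$. Each class modulo $\pi^s$ contains $\lfloor r/q^s\rfloor$ or $\lceil r/q^s\rceil$ of the points $\omega_0,\dots,\omega_{r-1}$. So, for $z_0\in\OK$, the polynomial $Q(x):=\prod_{m<r}(x-z_0-\pi\omega_m)$ satisfies
\begin{equation}\label{Q}
v(Q(z))\ge\lambda(r):=\sum_{s\ge0}\lfloor r/q^s\rfloor\qquad\mbox{for all } z\in z_0+\pi\OK .
\end{equation}
If $r$ has digits $d_j$, then $\lambda(r)=(qr-\sum d_j)/(q-1)$. Since $r+1\ge\prod(d_j+1)\ge\prod q^{d_j/(q-1)}$, we have
\begin{equation}\label{lambda}
\lambda(r)\ge r,\qquad \lambda(r)\ge\frac{qr}{q-1}-\log_q(r+1).
\end{equation}

\subsection{Scaling the polynomial}

Let $f\in K[x]$ have degree $n$, all its roots in $K\setminus\{0\}$, and $g\ge1$ consecutive zero coefficients. Then
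$$ f=L+x^{k+g+1}H,\qquad \deg L\le k,$$
for some $k\ge0$ and nonzero polynomials $L$ and $H$. One edge of the Newton polygon of $f$ joins an index $\le k$ to an index $\ge k+g+1$. Its slope is an integer, because it is minus the valuation of a root. After multiplying $x$ and $f$ by powers of $\pi$, we may assume that this edge lies on the horizontal axis. Then $v(L)=v(H)=v(f)=0$. We define
$$ \varphi:=\frac{f}{x^{k+g+1}},\qquad E:=\frac H\varphi,\qquad M:=v(E'),\qquad \Gamma:=\pi^{-M}\varphi E'. $$
The functions $\varphi$, $E$ and $\Gamma$ have valuation $0$.

\begin{lemma}\label{M}
We have $0\le M\le e\log_\ell n$.
\end{lemma}
{\bf Proof}. The reduction $\bar E=x^{k+g+1}\bar H/\bar f$ vanishes at $0$ to an order $j$ with $1\le j\le n$, since $\bar L\ne0$. In the expansion of $E$ at $0$, the coefficient $E_j$ is thus a unit. Termwise differentiation gives $0\le M\le v(jE_j)=v(j)\le e\log_\ell n$. \qed

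It remains to show that a long run forces $M$ to be large. Until Lemma~\ref{gap} we assume that $M\le g$.

\subsection{Counting the poles}

The identity $\pi^M\Gamma=H'-H\varphi'/\varphi$ shows that the finite poles of $\Gamma$ are simple, and that each is a zero or a pole $z\in K$ of $\varphi$. The residue there is an integer multiple of $\pi^{-M}H(z)$. Several of these poles can merge into a multiple pole of $\bar\Gamma$, and we want to bound its order.

Let $s$ be the least integer with $\ell^s\ge2g+2$, and put $M':=\max(0,M-e(s-1))$. For $b\in\kappa$, let $m_b\in\ZZ$ be the order of $\bar\varphi$ at $b$, let $\delta_b$ be the distance from $m_b$ to the nearest multiple of $\ell^s$, and put $\nu_b:=\min(M',\delta_b)$. Let $r_b\ge0$ be the order of the pole of $\bar\Gamma$ at $b$, with $r_b=0$ if there is none.

\begin{lemma}\label{residue}
If $z\in\OK$ reduces to $b$, then $v(H(z))\ge\nu_b$.
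\end{lemma}
{\bf Proof}. We expand at $z$. The series with $v(c_j)\ge\max(0,-j)$ for all $j$ form a ring $R$. By Gauss's lemma, $\varphi$ is a unit of $\OK$ times factors $1-x/z'$ with $v(z')<0$ and factors $(x-z')^{\pm1}$ with $z'\in\OK$. If $z'$ reduces to $b$, then $x-z'=y(1-c/y)$ with $v(c)\ge1$, and $1-c/y$ is a unit of $R$. All other factors are units of $\OK[[y]]\subset R$. Thus $\varphi$ is $y^{m_b}$ times a unit of $R$, and $E=H/\varphi\in y^{-m_b}R$. This gives
$$ v(\varphi_j)\ge\max(0,m_b-j),\qquad v(E_{-j})\ge\max(0,j-m_b). $$
The constant term of $H=\varphi E$ is $H(z)=\sum_j\varphi_jE_{-j}$. A term with $\ell^s\mid j$ has valuation at least $|j-m_b|\ge\delta_b$. For any other term we have $v(j)\le e(s-1)$ and $v(jE_{-j})\ge M$, so its valuation is at least $M'$. \qed

\begin{lemma}\label{pole}
For every $b\in\kappa$,
\begin{equation}\label{rb}
r_b\le1+\frac{q-1}{q}\bigl(M-\nu_b+\log_q(g+1)\bigr).
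\end{equation}
\end{lemma}
{\bf Proof}. This is clear if $r_b=0$, since $\nu_b\le M$. Otherwise put $r:=r_b-1$ and take $Q$ as in \eqref{Q}, with $z_0$ reducing to $b$.

Suppose that $\lambda(r)+\nu_b>M$. By Lemma~\ref{residue}, each pole $z$ of $Q\Gamma$ that reduces to $b$ has a residue $c$ with $v(c)>0$. Subtracting all these terms $c/(x-z)$ does not change the reduction $(x-b)^r\bar\Gamma$ of $Q\Gamma$. What is left has no pole reducing to $b$, so its reduction is regular at $b$. This contradicts $r<r_b$.

Hence $\lambda(r)\le M-\nu_b$. The first inequality of \eqref{lambda} gives $r\le M\le g$, and the second then gives \eqref{rb}. \qed

{\bf The point at infinity}\\
The reversed polynomial $x^nf(1/x)$ satisfies the same hypotheses as $f$, with $k$ replaced by $n-k-g-1$, and it is already scaled. Its three functions are
$$ \varphi^*(x)=x^{-g-1}\varphi(1/x),\quad E^*(x)=1-E(1/x),\quad \Gamma^*(x)=x^{-g-3}\Gamma(1/x), $$
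and it has the same $M$. Let $m_\infty,\delta_\infty,\nu_\infty,r_\infty$ be its quantities at the point $0\in\kappa$. They also satisfy \eqref{rb}.

The orders of a nonzero rational function on the projective line add up to zero. The finite zeros and poles of $\bar\varphi$, and the finite poles of $\bar\Gamma$, all lie in $\kappa$. Summing over the $q+1$ points $b\in\kappa\cup\{\infty\}$, and accounting for the powers of $x$ in $\varphi^*$ and $\Gamma^*$, we get
$$ \sum_bm_b=-(g+1),\qquad \sum_br_b\ge g+3. $$
Since $\ell^s\ge2g+2$, the first relation gives $\sum\delta_b\ge g+1>M'$. Therefore $\sum\nu_b\ge M'\ge M-e(s-1)$. Adding the inequalities \eqref{rb} now yields
$$ g+3\le q+1+\frac{q-1}q\bigl(qM+e(s-1)+(q+1)\log_q(g+1)\bigr). $$
We insert Lemma~\ref{M} and $s-1<\log_\ell(2g+2)$ to obtain the next lemma. In the excluded case $M>g$, it follows from Lemma~\ref{M} alone.

\begin{lemma}\label{gap}
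If $f\in K[x]$ has degree $n$, all its roots in $K\setminus\{0\}$, and $g\ge1$ consecutive zero coefficients, then
$$ g\le e(q-1)\log_\ell n+q-2+\frac{q-1}q\bigl(e\log_\ell(2g+2)+(q+1)\log_q(g+1)\bigr). $$
\end{lemma}

For $K=\QQ_5$ the right-hand side equals $4\log_5n+3+\frac45\log_52+\frac{28}5\log_5(g+1)$. If $\eta_t(p)<1$, then some polynomial with roots in $F_t$ has exactly the same zero coefficients as $p$. Its roots are nonzero and lie in $\QQ(\ii)$, which embeds in $\QQ_5$ because $-1$ is a square modulo $5$. This proves our lower bound.

\begin{theorem}\label{long}
Let $p$ have degree $n$, a nonzero constant term, and $g$ consecutive zero coefficients, where
$$ g>4\log_5n+6\log_5(g+1)+4. $$
Then $\eta_t(p)=1$ for every precision $t$.
\end{theorem}

For instance, $35$ consecutive zeros suffice in any degree $n\le1000$, however well conditioned the roots are. The proof applies equally to other radices and to exact rational output.

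Nor does it help to return factors of degree at most $D$, such as real quadratic factors, in place of roots. The field $\QQ_5$ has finitely many extensions of degree at most $D$. Lemma~\ref{gap}, applied to their compositum, shows that a product of such factors with coefficients in $\QQ(\ii)$ and nonzero constant terms has no run of zeros longer than $C_D\log n$, where $C_D$ depends only on $D$.

\section{Short runs of zeros}

By Newton's identities, the coefficients $a_1,\dots,a_g$ and the first $g$ power sums of the roots determine each other. We first make these power sums vanish in each completion of $\QQ(\ii)$. We then pass to $\QQ(\ii)$ by the circle method, following the usual plan for the Hilbert--Kamke problem \cite{Ark,ACK}. Throughout this section,
\begin{equation}\label{n} g\ge2,\qquad n\ge g^{19}5^{g/4}. \end{equation}

\subsection{Local solutions}

\begin{lemma}\label{local}
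Let $K$ be the completion of $\QQ(\ii)$ at any prime. The system
$$ y_1^k+\dots+y_n^k=0,\qquad k=1,\dots,g, $$
has a solution in $\OK^n$ with at least $g$ distinct coordinates.
\end{lemma}
{\bf Proof}. We may use fewer than $n$ variables and set the others to zero.

{\bf Case $q>g^4$}. Here $\ell>g$, because $q\le\ell^2$. By Weil's bound (A4), the character sums of nonconstant polynomials of degree at most $g$ over $\kappa$ have modulus at most $q^{3/4}$. By orthogonality, any prescribed values of the first $g$ power sums are taken at no fewer than
$$ q^{-g}\bigl(q^{4g}-(q^g-1)q^{3g}\bigr)>0 $$
points of $\kappa^{4g}$. We can thus complete $g$ distinct elements of $\kappa$ to a solution in $\kappa^{5g}$. The Jacobian in the first $g$ variables is $g!$ times a nonzero Vandermonde determinant, so Hensel's lemma lifts the solution to $\OK$.

{\bf Case $q\le g^4$}. We take many copies of each node $\omega_0,\dots,\omega_{g-1}$ and move one copy of each. Let $\Lambda_0,\dots,\Lambda_{g-1}$ be the Lagrange polynomials of these nodes, and let $P_l$ be the primitive of $\Lambda_l$ with $P_l(0)=0$. The $P_l$ span the same space as $x,\dots,x^g$, so we have to solve $\sum_jP_l(y_j)=0$ for all $l$.

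Let $h$ be the least integer with $q^h\ge g$. The nodes are distinct modulo $\pi^h$. Fix $l$, and let $N_s$ count the nodes other than $\omega_l$ that are congruent to it modulo $\pi^s$. Then $N_s\le\lfloor g/q^s\rfloor$, and the denominator $\prod_{m\ne l}(\omega_l-\omega_m)$ of $\Lambda_l$ has valuation $\sum_{s=1}^hN_s\le g/(q-1)$. Integration divides by integers up to $g$, so
\begin{equation}\label{P} v(P_l(\omega_j))\ge-\frac g{q-1}-e\log_\ell g. \end{equation}
Every class modulo $\pi^s$ contains at least $N_s$ nodes other than $\omega_l$. The polynomial $\prod_{m\ne l}(\omega_j-\omega_m+\pi^h\tau)$ in $\tau$ therefore has valuation
$$ \sum_{m\ne l}\min\bigl(h,v(\omega_j-\omega_m)\bigr)\ge\sum_{s=1}^hN_s. $$
Hence $\Lambda_l(\omega_j+\pi^h\tau)$ lies in $\OK[\tau]$. Its constant term is the Kronecker symbol $\delta_{lj}$. We integrate it from $0$ to $\pi^{e+1}S$. For $r\ge2$ we have $v(r)\le e(r-1)$, and so $v(\pi^{(e+1)r}/r)\ge e+2$. Thus
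\begin{equation}\label{move}
P_l(\omega_j+\pi^{h+e+1}S)-P_l(\omega_j)=\pi^{h+e+1}\bigl(\delta_{lj}S+\pi\Phi_{lj}(S)\bigr),\quad\Phi_{lj}\in\OK[S].
\end{equation}
Let $w$ be the least power of $\ell$ with
$$ v(w)\ge h+e+1+\frac g{q-1}+e\log_\ell g. $$
For each $j$, take $w-1$ variables equal to $\omega_j$ and one equal to $\omega_j+\pi^{h+e+1}S_j$. By \eqref{move}, the equations become
$$ S_l=-w\pi^{-h-e-1}\sum_jP_l(\omega_j)-\pi\sum_j\Phi_{lj}(S_j),\qquad l=0,\dots,g-1. $$
By \eqref{P}, the right-hand side maps $\OK^g$ into itself. It is a contraction, so it has a fixed point.

We have used $gw$ variables, and $w\le\ell^{h+3}g\,\ell^{g/(e(q-1))}$. The number $\ell^{1/(e(q-1))}$ equals $2^{1/2}$ for $\ell=2$, $\ell^{1/(\ell-1)}$ for $\ell\equiv1\pmod4$, and $\ell^{1/(\ell^2-1)}$ for $\ell\equiv3\pmod4$. Its maximum is $5^{1/4}$. Since $\ell^{h+3}\le q^4g\le g^{17}$, we get $gw\le g^{19}5^{g/4}$. \qed

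\subsection{Gaussian rational solutions}

\begin{lemma}\label{global}
Let $x\in\CC^n$ have distinct coordinates, and suppose that $c_k:=\sum_jx_j^k$ lies in $\QQ(\ii)$ for $k=1,\dots,g$. Then every neighborhood of $x$ contains a point of $\QQ(\ii)^n$ with the same first $g$ power sums.
\end{lemma}
{\bf Proof}. Let $B_j\subset\CC$ be the square with center $x_j$ and an arbitrarily small side $\rho$, parallel to the axes. Let $N\to\infty$ through the factorials; implied constants may depend on everything fixed so far. Put $X:=\lfloor\rho N\rfloor$, and take $\xi_j\in\ZZ[\ii]$ nearest to the lower left corner of $NB_j$. Draw $z_1,\dots,z_n$ independently, with $z_j$ uniform on
$$ \{\xi_j+w_1+\ii w_2:\ w_1,w_2=1,\dots,X\}. $$
Let $W_N$ be the probability that $\sum_jz_j^k=N^kc_k$ for $k=1,\dots,g$. It suffices to show that $W_N>0$ for large $N$, since $z/N$ is then the required point.

Write ${\bf e}(\zeta):=\exp(2\pi\ii\re\zeta)$, where $\pi$ now has its usual meaning. Put $\psi_\alpha(z):={\bf e}(\sum_{k=1}^g\alpha_kz^k)$, and let $Y_j(\alpha)$ be the mean of $\psi_\alpha(z_j)$. For large $N$ the numbers $N^kc_k$ are Gaussian integers, and
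$$ W_N=\int_{(\CC/\ZZ[\ii])^g}\prod_jY_j(\alpha)\;{\bf e}\Bigl(-\sum_k\alpha_kN^kc_k\Bigr)\,d\alpha. $$
Put $\theta:=1/(4g+4)$. The major arcs consist of the points $\alpha_k=\gamma_k+\beta_kN^{-k}$, where $\gamma\in(\QQ(\ii)/\ZZ[\ii])^g$ has order at most $N^\theta$ and $\|\beta\|_\infty\le N^\theta$. They are disjoint for large $N$. Below we use that the monomials $w_1^k$ and $w_1^{k-1}w_2$ in $\re\sum\alpha_k(w_1+\ii w_2)^k$ have the coefficients
\begin{equation}\label{coef} \re\alpha_k\quad\mbox{and}\quad-k\operatorname{Im}\alpha_k. \end{equation}

{\bf Minor arcs}. Put $\sigma:=1/(8g^3)$ and suppose that $|Y_j(\alpha)|\ge X^{-\sigma/2}$. Let $\alpha'_k$ be the coefficient of $w^k$ in $\sum_l\alpha_l(\xi_j+w)^l$. By (A1) and \eqref{coef}, there is a positive integer $r\le g!\,X^{g\sigma}$ such that each $r\alpha'_k$, $k\ge1$, is within $O(N^{g\sigma-k})$ of $\ZZ[\ii]$. The same holds for $r\alpha_k$, because
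$$ \alpha_k=\sum_{l\ge k}\binom lk(-\xi_j)^{l-k}\alpha'_l,\qquad \xi_j=O(N). $$
As $g\sigma<\theta$, the point $\alpha$ lies on a major arc when $N$ is large. The rest of the torus thus contributes $O(N^{-n\sigma/2})$. This is $o(N^{-g(g+1)})$, since \eqref{n} gives $n>16g^4(g+1)$.

{\bf Major arcs}. For $\gamma$ of order $r$, let $S(\gamma)$ be the mean of $\psi_\gamma$ over $\ZZ[\ii]/(r)$. Let $I_j(\beta)$ be the mean of $\psi_\beta$ over $B_j$. We have $\psi_\alpha(z)=\psi_\gamma(z)\psi_\beta(z/N)$, and splitting $z$ into classes modulo $r$ gives
$$ Y_j(\alpha)=S(\gamma)I_j(\beta)+O(N^{2\theta-1}). $$
The major arcs have measure $O(N^{(4g+1)\theta-g(g+1)})$ and $(4g+3)\theta<1$. The error term therefore also contributes $o(N^{-g(g+1)})$.

By (A2), (A3) and \eqref{coef}, we have $S(\gamma)=O(r^{-1/(2g)})$ and $I_j(\beta)=O((1+\|\beta\|_\infty)^{-1/(2g)})$. At most $r^{2g}$ points $\gamma$ have order $r$, and $n>2g(2g+1)$. Hence
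$$ {\mathfrak S}:=\sum_\gamma S(\gamma)^n,\qquad {\mathfrak J}:=\int_{\CC^g}\prod_jI_j(\beta)\;{\bf e}\Bigl(-\sum_k\beta_kc_k\Bigr)\,d\beta $$
converge absolutely. For each fixed $\gamma$ the factor ${\bf e}(-\sum\gamma_kN^kc_k)$ is eventually $1$. Dominated convergence gives $N^{g(g+1)}W_N\to{\mathfrak S}{\mathfrak J}$.

{\bf Positivity}. The map sending $n$ numbers to their first $g$ power sums is a submersion wherever $g$ of the numbers are distinct. By Fourier inversion, ${\mathfrak J}$ is the value at $c$ of the continuous density of the power sums of a uniform point of $\prod B_j$. The map is a submersion at the interior point $x$, so ${\mathfrak J}>0$.

By the Chinese remainder theorem, ${\mathfrak S}$ is the absolutely convergent product over all primes $\ell$ of
$$ \lim_{s\to\infty}\ell^{2gs}\,\mathrm{Prob}\Bigl(\sum_jy_j^k\equiv0\bmod\ell^s,\ k=1,\dots,g\Bigr), $$
where the $y_j$ are independent and uniform in $\ZZ[\ii]\otimes\ZZ_\ell$. This ring is the product of the rings $\OK$ at the primes above $\ell$. Lemma~\ref{local} supplies a zero at which the map is a submersion. By the $\ell$-adic implicit function theorem, the probability is at least a positive constant times $\ell^{-2gs}$. Every factor is thus positive, and so is ${\mathfrak S}$. \qed

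\subsection{Representable roots}

Suppose that all zero coefficients of $p$ are among $a_1,\dots,a_g$. By an arbitrarily small change of the nonzero coefficients, we make them Gaussian rational and make the roots simple. The latter is possible because only finitely many values of $a_n$ give a multiple root.

Lemma~\ref{global} then moves the roots into $\QQ(\ii)$. This keeps the first $g$ coefficients fixed and changes the others, which are nonzero, as little as we wish. Write the new roots as $z_j/N$ with $z_j\in\ZZ[\ii]$, and replace $1/N$ by a nearby dyadic rational $\mu/N$. The $k$th coefficient is multiplied by $\mu^k$, with $\mu$ arbitrarily close to $1$, and the roots now lie in $F_t$ for all large $t$. We have proved the following converse to Theorem~\ref{long}.

\begin{theorem}\label{short}
Let $g\ge2$ and $n\ge g^{19}5^{g/4}$. If $a_k\ne0$ for $g<k\le n$, then $\eta_t(p)\to0$ as $t\to\infty$.
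\end{theorem}

This is an existence result, and we claim no rate of convergence. For large $n$ it applies to $a_1=\dots=a_g=0$ with $g=\lfloor4\log_5n-76\log_5(4\log_5n)\rfloor$. In the other direction, Theorem~\ref{long} and $g<n$ first give $G(n)=O(\log n)$, and then $G(n)\le4\log_5n+O(\log\log n)$. This proves \eqref{G}.

\section{Comparing the zero patterns}

Convergence of $\eta_t(p)$ to zero is weaker than $\eta_t(p)=O(u)$. We now decide which patterns have the stronger property. The {\em pattern} of $p$ is $T:=\{k:a_k\ne0\}$, so that $n\in T$. We put $d:=|T|$ and regard $p$ as a point of $\CC^T$. We call $T$ {\em linear} if it is one of
$$ \{1,2,\dots,n\},\quad\{2,3,\dots,n\},\quad\{2,4,6,\dots,n\},\quad\{4,8,12,\dots,n\}, $$
where $2\mid n$ in the third case and $4\mid n$ in the fourth.

Let $V\subset\CC^n$ be the cone of root vectors for which $a_k=0$ for all $k\notin T$. It is defined by $n-d$ equations, and the map from roots to coefficients is finite. Each irreducible component of $V$ is therefore a cone of dimension $d$ that maps onto $\CC^T$.

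\begin{lemma}\label{linear}
If a component of $V$ is a linear space defined over $\QQ(\ii)$, then $T$ is linear.
\end{lemma}
{\bf Proof}. Let $W$ be this component and take $x\in W$ with distinct nonzero coordinates. Put $m:=\gcd T$ and $\zeta:=\exp(2\pi\ii/m)$. The coordinates of $x$ fall into $n/m$ orbits under multiplication by $\zeta$. Over the polynomials with simple roots, $V\to\CC^T$ is an unramified covering. Continuing the roots along a loop therefore keeps us in $W$. By (A5), $W$ contains every rearrangement of $x$ by a permutation of the roots that commutes with multiplication by $\zeta$.

If $m=1$, the differences between $x$ and its images under transpositions span the hyperplane $\sum x_j=0$. Hence $T\supseteq\{2,\dots,n\}$.

If $m\ge2$, rotate a single orbit and subtract $x$. This gives a vector of $W$ supported on that orbit and proportional there to $(1,\zeta,\dots,\zeta^{m-1})$. These $n/m$ vectors are independent, while $d\le n/m$. So they span $W$, and $T$ consists of all multiples of $m$ up to $n$. The intersection of $W$ with the coordinate subspace of one orbit is the line through $(1,\zeta,\dots,\zeta^{m-1})$, and it is defined over $\QQ(\ii)$. Thus $\zeta\in\QQ(\ii)$, and $m$ is $2$ or $4$. \qed

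We call a closed ball of positive radius in $\CC^T$ {\em admissible} if, for the polynomials in it, no root and no $a_k$ with $k\in T$ lies on the real or the imaginary axis. Rotating all roots by a common angle preserves the pattern, and only finitely many angles put a root or a nonzero coefficient on an axis. Hence almost every point of $\CC^T$ is the center of an admissible ball.

\begin{theorem}\label{patterns}
If $T$ is linear, then every $p$ with pattern $T$ has $\eta_t(p)=O(u)$, with a constant depending on $p$. If $T$ is not linear and $\varepsilon>0$, then almost every $p\in\CC^T$ satisfies
\begin{equation}\label{rate} \eta_t(p)>u^{1-1/(2d)+\varepsilon} \end{equation}
for all large $t$. In that case, among the polynomials in an admissible ball that have coefficients in $F_t$, the proportion satisfying \eqref{rate} tends to $1$.
\end{theorem}
{\bf Proof}. For a linear pattern it suffices to move the roots by $O(u)$ into $F_t$ while keeping the zero coefficients. In the first family we round each root. In the second we round $n-1$ roots to the grid $2^s\ZZ[\ii]$, where $s$ is least with $2^s\ge2u\max|x_j|$, and take minus their sum as the last root. All $n$ numbers are representable for large $t$. In the last two families we round one root of each orbit and multiply it by the powers of $-1$ or of $\ii$, which is exact.

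Now let $T$ not be linear. We count the points of $V\cap\ZZ[\ii]^n$ with coordinates of modulus at most $N$. If a component is not defined over $\QQ(\ii)$, its points of this kind also lie on a different, conjugate component. The intersection has dimension less than $d$, and so contains $O(N^{2d-2})$ of them. The remaining components are not linear, by Lemma~\ref{linear}. By (A6) the total is $O(N^{2d-1}\log N)$.

Let $U$ be an admissible ball. We may assume $\varepsilon<1/(2d)$, and we put $\Delta:=2u^{1-1/(2d)+\varepsilon}\ge u$. If $p\in U$ violates \eqref{rate}, then it is within $O(\Delta)$ of a polynomial $\hat p\in\CC^T$ with roots in $F_t$. For large $t$, the real and imaginary parts of these roots are bounded and bounded away from zero. The roots thus lie in $2^{-t-c}\ZZ[\ii]$ for an integer $c$ depending only on $U$. Since $V$ is a cone, there are $O(u^{1-2d}\log(1/u))$ possible $\hat p$.

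Each of them serves a fraction $O(\Delta^{2d})$ of $U$. This holds both for the volume and for the representable points, whose spacing in each real coordinate is of exact order $u$. The fraction violating \eqref{rate} is therefore $O(u^{2d\varepsilon}\log(1/u))$. It tends to zero and is summable over $t$. The Borel--Cantelli lemma, applied to countably many admissible balls, completes the proof. \qed

A single zero coefficient, as in $x^3+a_1x^2+a_3$, can thus already exclude a backward error of order $u$. None of these obstructions concerns the mixed stability of \cite{MV}, which the rounded exact roots always satisfy.

\section*{Appendix: quoted results}

In (A1)--(A3), $\Psi$ is a real polynomial in two variables, of degree at most $g$ and without constant term, where $g\ge2$.

\begin{itemize}
\item[(A1)] Let $\sigma=1/(8g^3)$ and let $X$ be large in terms of $g$. Suppose that the mean of $\exp(2\pi\ii\Psi)$ over $\{1,\dots,X\}^2$ has modulus at least $X^{-\sigma/2}$. Then there is a positive integer $r\le X^{g\sigma}$ such that $r$ times each coefficient of degree $k$ is within $X^{g\sigma-k}$ of an integer. This is \cite[Theorem 1.3]{PPW} in two variables, with $\varepsilon=\sigma/2$.

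\item[(A2)] If the coefficients of $\Psi$ are rational with least common denominator $r$, then the mean of $\exp(2\pi\ii\Psi)$ over $(\ZZ/r\ZZ)^2$ is $O(r^{-1/(2g)})$, with a constant depending on $g$ \cite[Chapter 2]{ACK}.

\item[(A3)] If $A$ is the largest modulus of a coefficient of $\Psi$, then the integral of $\exp(2\pi\ii\Psi)$ over a fixed square is $O((1+A)^{-1/(2g)})$, with a constant depending on $g$ and the square \cite[Chapter 1]{ACK}.

\item[(A4)] Let $\chi$ be a nontrivial additive character of the field with $q$ elements, and let $P$ be a polynomial over this field whose degree $k\ge1$ is prime to $q$. Then $|\sum_x\chi(P(x))|\le(k-1)\sqrt q$ (Weil, see \cite[Theorem 5.38]{LN}).

\item[(A5)] The monodromy group of the general polynomial with pattern $T$ consists of all permutations of the roots that commute with multiplication by $\exp(2\pi\ii/m)$, where $m=\gcd T$ \cite[Theorem 1.5]{EL}.

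\item[(A6)] An absolutely irreducible affine variety of dimension $d$ over $\QQ(\ii)$ that is not an affine subspace has $O(N^{2d-1}\log N)$ points whose coordinates are Gaussian integers of modulus at most $N$ (Cohen \cite{Cohen}, see also \cite[Chapter 13]{Serre}).
\end{itemize}

\end{document}
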